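# Nearly tight approximation bounds for minimum disk cover problems with bidirectional links

Claude

*Autonomous unpublished manuscript*

**Abstract** Each of $n$ nodes in the Euclidean plane has a transmission range, and two nodes are linked if each lies within the range of the other. Let $\rho$ be the ratio of the largest range to the smallest. For $\rho=1$, the minimum forwarding set problem is polynomially solvable and the minimum weight dominating set problem has a polynomial time approximation scheme. We prove that, already for $\rho\le 1+1/n$, neither can be approximated within $(\log n)^{1-\epsilon}$ for any fixed $\epsilon>0$, unless $NP\subseteq DTIME[n^{\mathrm{polylog}(n)}]$. For unweighted dominating set and connected dominating set, we give a randomized polynomial time $\mathcal O(\log\log\rho)$-approximation, improving the known ratio $\mathcal O(\log\rho)$. Under the same assumption, neither $(\log\log\rho)^{1-\epsilon}$ nor $(\log n)^{1-\epsilon}$ is achievable when $\rho$ may be exponential in $n$. Unweighted dominating set also has a $(1+\epsilon)$-approximation running in $n^{\mathcal O(1/\epsilon^2+(\log\rho)/\epsilon)}$ time. Finally, the $(\log n)^{1-\epsilon}$ lower bound extends to planar facility location with service radii, when radii and demands may vary exponentially.

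**Keywords** Minimum disk cover · Bidirectional disk graph · Minimum forwarding set · Dominating set · Hardness of approximation

## 1 Introduction

Let $V$ be a set of $n$ nodes in the plane, each the center of a disk whose radius is its *range*. Two nodes have a *bidirectional link* if each lies in the disk of the other. This paper studies the *minimum bidirectional disk cover* problem: given a division of $V$ into relays and clients, select as few relays as possible so that every client is linked to a selected relay. It also studies the corresponding forwarding set and dominating set problems.

When all ranges are equal, this is the classical congruent disk cover problem. Liao and Hu (2009) gave approximation schemes for it and for its incongruent version, assuming bounded radii and points of bounded density. Their motivation was to choose few transmitters in a wireless ad hoc network. They singled out two applications: forwarding sets, and signal quality as measured by distance to the transmitter.

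With incongruent disks, however, a node may hear a transmitter that it cannot answer. Such a link carries no acknowledgements, and the routing protocol OLSR, for example, selects its relays over symmetric links only (Clausen and Jacquet 2003). The question for these networks is therefore whether planar geometry still helps when coverage must hold in both directions. We show that for most of these problems it hardly helps at all, however small the variation of the ranges.

### 1.1 Related work

Without any geometry, all the problems considered here have $\mathcal O(\log n)$-approximations (Chvátal 1979; Hochbaum 1982; Guha and Khuller 1998). For forwarding sets, this is the guarantee of the greedy relay selection of Qayyum et al. (2002).

Much better results are known for equal ranges or one-way coverage. Weighted unit disk cover and weighted dominating set in unit disk graphs have polynomial time approximation schemes (Li and Jin 2015). A recent preprint gives one for weighted connected dominating set (arXiv:2612.22616). Weighted cover by arbitrary disks has a constant factor approximation (Chan et al. 2012) and a quasi polynomial time approximation scheme (Mustafa et al. 2015). For forwarding sets, the constant factors of Calinescu et al. (2004) were followed by exact polynomial time algorithms, in models where a node is served whenever it lies in the disk of a relay (Baysan et al. 2009, 2012).

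The closest work on bidirectional links is by Thai et al. (2007). They approximate unweighted connected dominating set within $\mathcal O(\log\rho)$, where $\rho$ is the ratio of the largest range to the smallest. For fixed $\rho$, the method of Nieberg et al. (2008) gives an approximation scheme for unweighted dominating set, with an exponent polynomial in $\rho$.

For planar set cover with simple shapes, the published lower bounds are mostly APX-hardness results (Chan and Grant 2014; see Table 1 of Bhore et al. 2026). Hardness beyond constant factors has recently been obtained for other geometric problems, including hitting halfspaces in $\mathbb R^6$ (Elbassioni et al. 2026) and hitting lines (arXiv:2612.45013).

### 1.2 Summary of results

Call a problem *nearly logarithmically hard* if both of the following hold. It is NP-hard to approximate within any constant. For every fixed $\epsilon>0$, no quasi polynomial time algorithm approximates it within $\mathcal O((\log n)^{1-\epsilon})$ unless $NP\subseteq DTIME[n^{\mathrm{polylog}(n)}]$.

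Our main theorem is that bidirectional disk cover, forwarding set, weighted dominating set and weighted connected dominating set are nearly logarithmically hard even when $\rho\le1+1/n$ (Theorem 7). Thus the algorithms that ignore geometry are almost optimal.

Unweighted domination depends on $\rho$ quite differently. Dominating set and connected dominating set have a randomized polynomial time $\mathcal O(\log\log\rho)$-approximation (Theorem 10). They are nearly logarithmically hard for $\rho\le4^n$, so this dependence on $\rho$ is almost optimal (Theorem 8). Very large ratios are needed for that hardness: dominating set can be approximated within $1+\epsilon$ in $n^{\mathcal O(1/\epsilon^2+(\log\rho)/\epsilon)}$ time (Theorem 12).

We also consider signal quality with ordinary one-way coverage. If disks have unit cost and each point pays its demand times the distance to its nearest selected covering center, the problem is nearly logarithmically hard (Theorem 9). These instances use exponentially varying radii and demands.

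The reductions start from a theorem of Minzer and Zheng (2024). Encoding such a game by monotone formulas and composing the formulas are standard ideas (see Alekhnovich et al. 2001). The system of digit strings in Lemma 4 is adapted from the rectangles that Pach and Tardos (2013) use to bound $\epsilon$-nets from below. The algorithms use the two-stage sampling of Clarkson and Varadarajan (2007) and Aronov et al. (2010), and the local search analysis of Mustafa and Ray (2010) and Chan and Har-Peled (2012). Lemma 11 follows the separator argument of Smith and Wormald (1998).

### 1.3 Paper organization

Section 2 defines the problems. The lower bounds are proved in Sect. 3 and the algorithms are given in Sect. 4. Section 5 closes with open questions.

## 2 Preliminaries

### 2.1 Notations and definitions

A *network* is a set $V$ of $n$ nodes with positions in the plane and ranges $r(v)>0$. Distinct nodes $u,v$ are *adjacent* if
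$$d(u,v)\le\min\{r(u),r(v)\},$$
where $d$ is the Euclidean distance. A node *dominates* itself and its neighbors. All input numbers are rationals written in binary, and no density bound is assumed. Logarithms are binary, and $\log\log\rho$ is read as $1$ when $\rho<4$. The optimal value of an instance is $OPT$.

Two elementary facts are used several times.

- **(F1)** If $s$ independent events each have probability at most $1/4$, then more than half of them occur with probability at most $e^{-s/8}$. This is Hoeffding's inequality.
- **(F2)** If $j$ is uniform in $\{1,\dots,W\}$ and $1\le w\le W$, then $j \bmod w$ takes each value with probability at most $2/w$.

A *projection game* consists of a bipartite graph with edge set $E$, left and right alphabets $\Sigma_1,\Sigma_2$, and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that a labeling satisfies.

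**Theorem 1** (Minzer and Zheng 2024, Theorem 1.3) *For all $\gamma,\tau>0$ there are arbitrarily large constants $R$ such that, for projection games with $|\Sigma_1|+|\Sigma_2|\le R$, it is NP-hard to distinguish value at least $1-\tau$ from value at most $R^{-(1-\gamma)}$.*

### 2.2 Problem formulation

**Minimum bidirectional disk cover problem:** Given a network divided into relays and clients, find a smallest set of relays dominating all clients.

**Minimum forwarding set problem:** Given a network and a source node, find a smallest set of neighbors of the source dominating all nodes that are exactly two hops from it.

**Minimum (weight) dominating set problem:** Given a network, find a set of nodes of minimum cardinality, or minimum total weight, dominating all nodes. In the *connected* version, the network is connected and the set must induce a connected graph.

The communication weight of Liao and Hu (2009) charges a point for every selected disk containing it. It is therefore a sum of disk weights. The next problem charges a point only for the transmitter that it uses. Here $n$ counts disks and points together.

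**Minimum service cost disk cover problem:** Given disks, and points $p$ with demands $q_p>0$, find a set $\mathcal S$ of the disks covering all points that minimizes
$$|\mathcal S|+\sum_p q_p\min\{d(p,c_D):D\in\mathcal S,\ p\in D\},$$
where $c_D$ is the center of $D$. This is uncapacitated facility location with unit opening costs and service radii.

All our reductions pass through one auxiliary problem.

**Prefix–interval cover problem:** The elements are $1,\dots,m$, and element $j$ carries a word $x^j\in\{0,\dots,M-1\}^k$. Each given set is described by a triple $(\alpha,a,b)$, where $\alpha$ is a nonempty word and $1\le a\le b\le m$. It consists of those $j\in[a,b]$ for which $\alpha$ is a prefix of $x^j$. The sets are nonempty and together cover all elements. Find a smallest subfamily that covers all elements.

## 3 The reductions

We first turn a satisfiability instance into a family of small cut problems, whose approximation gap is almost as large as their size. Next we simulate the cut problems by a prefix–interval instance, using a number of letters proportional to that size. Finally we draw the instance in the plane.

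### 3.1 The main reduction

The following symbols are used throughout this subsection.

- $\varphi$: a satisfiability instance, of length $|\varphi|$
- $R$: the constant alphabet size from Theorem 1
- $K$: a bound on the cost of a solution when $\varphi$ is satisfiable
- $G$: the gap obtained from one projection game
- $L$: an upper bound on the size of a test
- $t$: the number of rounds of composition

A *test* over a set $X$ of variables is a directed acyclic multigraph with distinct source and sink vertices. No arc enters the source or leaves the sink. Every arc is either blank or labeled by a variable. A source–sink path is a *route*, and at least one route must exist. The *size* $|T|$ of a test is its number of arcs. A set $S\subseteq X$ *passes* $T$ if every route has a label in $S$, and *fails* it otherwise.

Tests joined in series form a test that is passed exactly when at least one of them is passed.

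For odd $s$, the *majority* of $T_1,\dots,T_s$ is built on vertices $(i,c)$, $0\le c\le i\le s$, with source $(0,0)$. Join $(i-1,c)$ to $(i,c)$ by a blank arc, and to $(i,c+1)$ by a copy of $T_i$. Join each $(s,c)$ with $c>s/2$ to a new sink by a blank arc. A route avoiding $S$ exists exactly when $S$ fails more than half of the $T_i$. The size is at most $3s\sum_i|T_i|$.

A *test system* consists of variables with positive integer weights $w$, a list of tests, and a positive integer budget $K$. Let $\mathrm{pass}(S)$ be the fraction of the listed tests that $S$ passes. The system *encodes $\varphi$ with gap $G$ and error $\eta$* if:

- when $\varphi$ is satisfiable, some $S$ with $w(S)\le K$ has $\mathrm{pass}(S)\ge1-\eta$;
- otherwise, every $S$ with $w(S)\le GK$ has $\mathrm{pass}(S)\le\eta$.

To *amplify* a system $s$ times, replace its list by the majorities of all ordered $s$-tuples of its tests. By (F1), error $1/4$ becomes error $e^{-s/8}$. The maximum test size grows by a factor of at most $3s^2$.

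**Lemma 2** *Fix $\gamma\in(0,1)$, and let $R$ be a sufficiently large constant from Theorem 1 with $\tau=1/128$. In polynomial time one can construct a system encoding $\varphi$ with gap $G=\lfloor R^{1-\gamma}/2^{16}\rfloor\ge2$ and error $1/8$. Its tests have size at most $L_0=\mathcal O(R\log^2R)$.*

*Proof* Take the game that Theorem 1 associates with $\varphi$, and delete isolated vertices. For each left vertex $u$ and each $a\in\Sigma_1$, create a variable $(u,a)$ of weight $\deg u$. Put $K=|E|$. Given $S$, say that an edge $e=(u,v)$ *supports* $b\in\Sigma_2$ if $S$ contains some $(u,a)$ with $\pi_e(a)=b$. This condition is a test: put the arcs labeled $(u,a)$, $a\in\pi_e^{-1}(b)$, in series with one blank arc.

Let $q$ be the least odd integer with $q\ge8\ln(16R)$. Choose an edge uniformly and let $v$ be its right end. Choose $q$ independent uniform numbers in $\{1,\dots,|E|\}$. Reduced modulo $\deg v$, they select edges $e_1,\dots,e_q$ at $v$. For each outcome, list the test
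$$\text{“some } b\in\Sigma_2\text{ is supported by a majority of }e_1,\dots,e_q\text{.”}$$
This is a series of majorities, of size at most $L_0=3q^2R$. There are $|E|^{q+1}$ tests.

Suppose that a labeling violates at most $1/128$ of the edges. Let $S$ record its left labels, so that $w(S)=K$. With probability at least $15/16$, at most $1/8$ of the edges at $v$ are violated. For such a $v$, (F2) and (F1) bound the probability of failure by $e^{-q/8}\le1/16$. Hence $\mathrm{pass}(S)\ge7/8$.

Conversely, suppose that $w(S)\le GK$ and $\mathrm{pass}(S)>1/8$. Call $v$ *popular* if some label is supported by at least $1/8$ of its edges. For any other $v$, the test is passed with probability at most $Re^{-q/8}\le1/16$. Thus more than $1/16$ of the edges have popular right ends. Give each popular vertex a label witnessing its popularity, and label the other right vertices arbitrarily. More than $1/128$ of all edges now support the label of their right end.

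Put $S_u=\{a:(u,a)\in S\}$. The average of $|S_u|$ over edges $(u,v)$ is at most $G$. So at most $1/256$ of the edges have $|S_u|>256G$. Label each $u$ uniformly from $S_u$, or arbitrarily if $S_u$ is empty. The expected fraction of satisfied edges exceeds $1/(2^{16}G)\ge R^{-(1-\gamma)}$. Therefore $\varphi$ is satisfiable. □

The next lemma raises the gap to a power. It also removes the weights, and the error in the satisfiable case.

**Lemma 3** *Let $R$ and $G$ be as in Lemma 2. There is a constant $A=\mathcal O(R\log^5R)$ with the following property. For every $t\ge1$, one can construct $N$ unweighted variables, an integer $K^*>0$, and a list of tests of size at most $L$ in which every route has a labeled arc, such that:*

*(a) if $\varphi$ is satisfiable, some set of at most $K^*$ variables passes every test;*

*(b) otherwise, every set $S$ satisfies $\mathrm{pass}(S)\le\frac18+\frac{4|S|}{G^tK^*}$.*

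*Moreover, $L\log(2N+1)=\mathcal O(A^t\log|\varphi|)$, and the construction takes $2^{\mathcal O(A^t\log|\varphi|)}$ time. The constants hidden in these two bounds do not depend on $t$ or $\varphi$.*

*Proof* Let $\Gamma_1$ be the system of Lemma 2, with budget $K_1$. Let $s$ be the least odd integer with $s\ge8\ln(8L_0)$. We build systems $\Gamma_t$ with gap $G^t$ and error $1/4$.

*Composition.* Amplify $\Gamma_{t-1}$ $s$ times. The result $\Gamma'$ has some budget $K'$ and error at most $1/(8L_0)$. The variables of $\Gamma_t$ are the pairs $(v,v')$ of a variable of $\Gamma_1$ and a variable of $\Gamma'$. Weights and budgets are multiplied. For each test $T$ of $\Gamma_1$ and each test $T'$ of $\Gamma'$, form a new test by replacing every arc of $T$ labeled $v$ with a copy of $T'$ on the variables $(v,\cdot)$. Write $S_v=\{v':(v,v')\in S\}$. Then $S$ passes the new test exactly when $\{v:S_v\text{ passes }T'\}$ passes $T$.

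If $\varphi$ is satisfiable, the product of the two solutions fails with probability at most $1/8+1/(8L_0)\le1/4$. Otherwise, let $S$ have weight at most $G^tK_1K'$. Call $v$ *heavy* if $S_v$ has weight greater than $G^{t-1}K'$. The heavy variables have total weight at most $GK_1$, so they pass $T$ with probability at most $1/8$. At most $L_0$ other variables $v$ occur in $T$, and each corresponding $S_v$ passes $T'$ with probability at most $1/(8L_0)$. Hence $\mathrm{pass}(S)\le1/4$.

The tests of $\Gamma_t$ have size at most $(3s^2L_0)^t$. Let $Z_t$ be the largest of its total weight, its budget and its number of tests. Then $Z_t\le Z_1Z_{t-1}^s$, so $\log Z_t=\mathcal O((2s)^t\log|\varphi|)$.

*Removing the error.* Amplify $\Gamma_t$ a further $s'=\mathcal O(t)$ times to reach error $1/(8G^t)$. Let the resulting system have $h$ tests and budget $K$. Multiply all weights by $h$. To each test, append in series an arc labeled by a new variable of weight $G^tK$. Put $K^*=2hK$.

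If $\varphi$ is satisfiable, take a solution together with the new variables of the tests that it fails. This set passes every test and has weight at most $hK+hK/8\le K^*$.

Otherwise, consider a set with $p$ new variables, whose old variables had weight $y$ before the multiplication. It passes a fraction of the tests that is at most
$$\frac18+\frac{y}{G^tK}+\frac ph=\frac18+\frac{2(hy+pG^tK)}{G^tK^*}.\tag{1}$$
This follows from the gap when $y\le G^tK$, and is trivial otherwise. The quantity $hy+pG^tK$ is the present weight of the set.

*Removing the weights.* Let $w$ denote the present weights and $W$ their maximum. Replace each variable $v$ by $w(v)$ copies, indexed modulo $w(v)$. For each test $T$ and each $j\in\{1,\dots,W\}$, list the test $T_j$ in which every $v$ is replaced by its copy $j\bmod w(v)$. Taking all copies of the solution proves (a).

For a set $S$ of copies, let $S^j$ consist of the variables $v$ whose copy $j\bmod w(v)$ is in $S$. Then $S$ passes $T_j$ exactly when $S^j$ passes $T$. By (F2), the average of $w(S^j)$ is at most $2|S|$. Averaging (1) proves (b).

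Finally, $L=\mathcal O(t^2(3s^2L_0)^t)$. The logarithms of $N$ and of the number of tests are $\mathcal O(t(2s)^t\log|\varphi|)$. Since $t^3(6/7)^t$ is bounded, we can take $A=7s^3L_0$. □

**Lemma 4** *From the output of Lemma 3, one can construct a prefix–interval instance and a number $B>0$ in $2^{\mathcal O(A^t\log|\varphi|)}$ time, such that $OPT\le B$ if $\varphi$ is satisfiable and $OPT\ge G^tB/6$ otherwise.*

*Proof* Put $M=2N+1$, $k=16L$, $\Omega=\mathbb Z_M^k$ and $B=k|\Omega|K^*$. Identify the variables with the residues $1,\dots,N$. The remaining residues $0,-1,\dots,-N$ are called *idle*.

Regard a pair $(x,y)\in\Omega^2$ as a walk from $y$ to $x$, whose $i$-th step adds $x_i-y_i$ to coordinate $i$. The pair is an element if some test has a route all of whose labels are added during this walk. For $1\le i\le k$, $g\in\Omega$ and a variable $v$, let $C(i,g,v)$ be the set of elements whose $i$-th step starts at $g$ and adds $v$. Equivalently, these elements satisfy
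$$(x_1,\dots,x_i)=(g_1,\dots,g_{i-1},g_i+v),\qquad (y_i,\dots,y_k)=(g_i,\dots,g_k).$$
Give $(x,y)$ the word $x$. Order the elements lexicographically by $(y_k,\dots,y_1)$, breaking ties arbitrarily. The first condition now specifies a prefix and the second an interval. Discard the empty sets. Every element lies in some set, because every route has a label.

If $S$ passes all tests, the sets $C(i,g,v)$ with $v\in S$ cover all elements. So $OPT\le B$ when $\varphi$ is satisfiable.

Now let $\mathcal C$ be any cover, regarded as a set of triples. Put $S_{i,g}=\{v:(i,g,v)\in\mathcal C\}$. We claim that, for each test $T$,
$$\bigl|\{(i,g):S_{i,g}\text{ fails }T\}\bigr|\le2L|\Omega|.\tag{2}$$

Call an $i$-th step from $g$ *free* if it adds an idle residue or a variable outside $S_{i,g}$. For a labeled arc $e$ of $T$, put $(e,g)$ in $F_i$ if there exist

- a walk consisting of free steps $1,\dots,i$, starting anywhere and ending at $g$, and
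- a path of $T$ from the source, ending with $e$, all of whose labels are added during that walk.

Adding $0$ is free, so $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_k$.

Suppose that $S_{i,g}$ fails $T$. Take a route avoiding $S_{i,g}$, with labeled arcs $e_1,\dots,e_h$ in order. Then $(e_h,g)\notin F_{i-1}$, since otherwise padding the witnessing walk with zero steps would give an uncovered element. Let $j$ be the first index with $(e_j,g)\notin F_{i-1}$. Let $v$ be the label of $e_j$, and obtain $g'$ from $g$ by adding $v$ to coordinate $i$.

The step from $g$ to $g'$ is free. Append it to the walk witnessing $(e_{j-1},g)\in F_{i-1}$, or to the constant walk at $g$ if $j=1$. This shows that $(e_j,g')\in F_i$. If that pair already lies in $F_{i-1}$, then the idle step adding $-v$ shows that $(e_j,g)\in F_i$. So one of $(e_j,g')$ and $(e_j,g)$ belongs to $F_i\setminus F_{i-1}$. Charge $(i,g)$ to that pair.

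A pair is new for at most one $i$. Given $i$, the pair leaves only two possibilities for $g$, because its arc determines $v$. There are at most $L|\Omega|$ pairs, which proves (2).

Choose $(i,g)$ uniformly. By (2), the expectation of $\mathrm{pass}(S_{i,g})$ is at least $1-2L/k=7/8$. The expectation of $|S_{i,g}|$ is $|\mathcal C|/(k|\Omega|)$. If $\varphi$ is unsatisfiable, Lemma 3(b) gives
$$\frac78\le\frac18+\frac{4|\mathcal C|}{G^tB}.$$
Hence $|\mathcal C|\ge 3G^tB/16\ge G^tB/6$. □

**Lemma 5** *Prefix–interval cover is nearly logarithmically hard, where $n$ counts elements and sets.*

*Proof* For constant $t$, the reduction takes polynomial time, and its gap $G^t/6$ can be made arbitrarily large.

Given $\epsilon\in(0,1)$, take $\gamma=\epsilon/4$, and take $R$ large enough that $G\ge A^{1-\epsilon/2}$. Let $t$ be the least positive integer with $A^{t\epsilon/2}\ge\log|\varphi|$. Then $A^t=\mathcal O((\log|\varphi|)^{2/\epsilon})$, so the reduction takes quasi polynomial time. Also,
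$$(\log n)^{1-\epsilon}=\mathcal O\bigl(A^{t(1-\epsilon)}(\log|\varphi|)^{1-\epsilon}\bigr)=o\bigl(A^{t(1-\epsilon/2)}\bigr)=o(G^t).$$
An $\mathcal O((\log n)^{1-\epsilon})$-approximation would therefore decide all sufficiently long $\varphi$. □

It remains to draw a prefix–interval instance in the plane. Given an integer $\Lambda\ge2$, put $\beta=1/(4M\Lambda^2)$. For a word $\alpha$ of length $i$, define
$$\xi(\alpha)=\sum_{l=1}^i\alpha_l\beta^l,\qquad \omega(\alpha)=\frac{\beta^i}{2\Lambda}.$$
Both numbers lie in $[0,1/(2\Lambda)]$. The letters after position $l$ contribute between $0$ and $2M\beta^{l+1}=\beta^l/(2\Lambda^2)$ to $\xi$. In particular, two words that first differ at position $l$ have values at least $\beta^l/2$ apart. This gives the following.

**Observation 6** *Let $x$ be a word of length $k$ and $\alpha$ a word of length at most $k$. If $\alpha$ is a prefix of $x$, then $0\le\xi(x)-\xi(\alpha)\le\omega(\alpha)/\Lambda$. Otherwise, $|\xi(x)-\xi(\alpha)|\ge\Lambda\,\omega(\alpha)$.*

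The network has a client for each element, a relay for each set, and one source. Let $n$ be the number of these nodes, and take $\Lambda=400n^2$. Put $\mathbf e=(1,0)$ and
$$c(\theta)=-\theta\,\mathbf e,\qquad \bar r(\theta)=1+2\theta,\qquad u(\sigma)=\Bigl(\frac{1-\sigma^2}{1+\sigma^2},\frac{2\sigma}{1+\sigma^2}\Bigr).$$

For element $j$, let $\theta_j=\xi(x^j)$, $\sigma_j=j/(4m)$ and $u_j=u(\sigma_j)$. Place its client at
$$p_j=c(\theta_j)+\bar r(\theta_j)\,u_j,\qquad\text{with range }\bar r(\theta_j).$$
The vector $u_j$ has length one, and $15/17\le u_j\cdot\mathbf e\le1$. Projecting onto $u_j$ gives
$$d(p_j,c(\theta))\ge\bar r(\theta_j)+(\theta-\theta_j)\,u_j\cdot\mathbf e.$$
For $\theta\ge\theta_j$, the right side is at least $\bar r(\theta_j)+|\theta-\theta_j|/2$. For $\theta<\theta_j$, it is at least $\bar r(\theta)+|\theta-\theta_j|$. Thus
$$d(p_j,c(\theta))\ge\min\{\bar r(\theta),\bar r(\theta_j)\}+\tfrac12|\theta-\theta_j|.\tag{3}$$
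This is where both directions of a link are used. Increasing $\theta$ from $\theta_j$ breaks one direction, and decreasing it breaks the other.

For a set $(\alpha,a,b)$, put $\sigma^-=(a-\frac12)/(4m)$, $\sigma^+=(b+\frac12)/(4m)$ and
$$f=\tfrac12(1-\sigma^-\sigma^+,\ \sigma^-+\sigma^+),\qquad h=\tfrac12(1+\sigma^-\sigma^+).$$
Then $|f|\le1$ and $0<h<1$. Direct expansion gives
$$f\cdot u_j-h=\frac{(\sigma_j-\sigma^-)(\sigma^+-\sigma_j)}{1+\sigma_j^2}.\tag{4}$$
This quantity is positive exactly when $a\le j\le b$. Its absolute value is at least $1/(128m^2)>3/\Lambda$. Writing $\theta=\xi(\alpha)$ and $\omega=\omega(\alpha)$, place the relay at
$$v=c(\theta)+\omega f,\qquad\text{with range }r(v)=\bar r(\theta)-\omega h.$$

Suppose that $\alpha$ is not a prefix of $x^j$. By (3) and Observation 6, $d(p_j,v)$ exceeds the smaller of the two ranges by at least $\Lambda\omega/2-\omega>0$. The nodes are not adjacent.

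Suppose that $\alpha$ is a prefix of $x^j$. Then $\Delta=\theta_j-\theta$ lies in $[0,\omega/\Lambda]$, and the relay has the smaller range. We have $p_j-v=\bar r(\theta_j)u_j-z$, where $z=\Delta\mathbf e+\omega f$ and $|z|\le2\omega$. For every unit vector $u$ and every $r\ge1$,
$$r-u\cdot z\le|ru-z|\le r-u\cdot z+|z|^2/2.$$
Consequently,
$$d(p_j,v)-r(v)=-\omega(f\cdot u_j-h)+\delta,\qquad 0\le \delta\le2\Delta+2\omega^2\le3\omega/\Lambda.$$
By (4), the nodes are adjacent exactly when $a\le j\le b$. So adjacency between relays and clients is precisely membership in the prefix–interval instance.

Place the source at $(-\frac12,0)$, with range $1$. All ranges lie in $[1-1/\Lambda,1+1/\Lambda]$, so $\rho\le1+1/n$. The relays lie within $1/\Lambda$ of the origin, and they form a clique with the source. Every client has first coordinate greater than $1/2$, so no client is adjacent to the source. Hence the forwarding sets are exactly the covers.

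For the weighted problems, give weight $1$ to the relays and weight $n$ to all other nodes. Every cover is a connected dominating set. Every dominating set of weight less than $n$ is a cover. So these optima also equal $OPT$.

All the numbers are rationals of polynomial length. Together with Lemma 5, this proves the main result.

**Theorem 7** *In planar networks with bidirectional links, the minimum bidirectional disk cover, minimum forwarding set, minimum weight dominating set and minimum weight connected dominating set problems are NP-hard to approximate within any constant. For every fixed $\epsilon>0$, none has a quasi polynomial time $\mathcal O((\log n)^{1-\epsilon})$-approximation unless $NP\subseteq DTIME[n^{\mathrm{polylog}(n)}]$. Both statements hold even when $\rho\le1+1/n$.*

### 3.2 Extensions

In the network above, the clients dominate one another. For unweighted domination they must be made independent, which we do by giving each its own scale.

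Take $\Lambda=2^{m+3}$. Place the client of element $j$ at $(\xi(x^j),4^j)$, with range $4^j$. For a set $(\alpha,a,b)$, write $\omega=\omega(\alpha)$, and place its relay at
$$\bigl(\xi(\alpha)-\omega,\ \omega^2/4^a\bigr),\qquad\text{with range }4^b.$$
The relays lie within distance $1$ of the origin, so they form a clique. Clients $j<j'$ are at distance at least $3\cdot4^j$, so the clients are pairwise nonadjacent.

Consider this relay and client $j$. If $j>b$, their distance is at least $4^j-1>4^b$, and they are not adjacent. If $j\le b$, they are adjacent exactly when the relay lies in the disk of the client. Writing $\Delta$ for their horizontal distance, this condition is
$$\Delta^2+\omega^4/16^a\le2\cdot4^{j-a}\omega^2.\tag{5}$$
If $\alpha$ is not a prefix of $x^j$, then $\Delta\ge(\Lambda-1)\omega>2^m\omega$, and (5) fails. If it is a prefix, then $\omega\le\Delta\le17\omega/16$. The left side of (5) then lies between $\omega^2$ and $2\omega^2$, so (5) holds exactly when $j\ge a$. Adjacency again coincides with membership.

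Every cover is a connected dominating set. Conversely, replacing each client of a dominating set by an adjacent relay gives a cover that is no larger. Since $\rho\le4^n$, we have $\log\log\rho=\mathcal O(\log n)$, and Lemma 5 yields the next theorem.

**Theorem 8** *Unweighted minimum dominating set and minimum connected dominating set are nearly logarithmically hard in planar networks with bidirectional links and $\rho\le4^n$. In particular, for fixed $\epsilon\in(0,1)$, no quasi polynomial time algorithm achieves ratio $\mathcal O((\log\log\rho)^{1-\epsilon})$ on all networks unless $NP\subseteq DTIME[n^{\mathrm{polylog}(n)}]$.*

In the service cost problem, coverage is one-way, and the price of a distant center takes the place of the missing direction. Let $n$ count the elements and sets, and take $\Lambda=20n^2$. List the distinct nonempty prefixes of $x^1,\dots,x^m$ in lexicographic order, with each word before its extensions. If $\alpha$ is the $l$-th word in the list, put $H(\alpha)=\Lambda^{2l}$ and
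$$y(\alpha)=\sum_{\substack{\alpha'\text{ precedes }\alpha\\ \alpha'\text{ is not a prefix of }\alpha}}\frac{\Lambda}{H(\alpha')}\ \in[0,1].$$
If $\alpha$ precedes $x$, every term of $y(\alpha)$ also occurs in $y(x)$. When $\alpha$ is a prefix of $x$, all additional terms come from words after $\alpha$. When it is not, $\alpha$ itself contributes an additional term. Hence
$$\begin{aligned}0\le y(x)-y(\alpha)&\le 2/(\Lambda H(\alpha))&&\text{if $\alpha$ is a prefix of $x$,}\\ y(x)-y(\alpha)&\ge\Lambda/H(\alpha)&&\text{if $\alpha$ precedes $x$ and is not a prefix of it.}\end{aligned}\tag{6}$$

Represent element $j$ by the point $(j,-y(x^j))$, with demand $1/(2mH(x^j))$. For a set $(\alpha,a,b)$, write $H=H(\alpha)$, $c=(a+b)/2$ and $h=(b-a+1)/2$. Represent it by the disk with center $(c,H-y(\alpha))$ and radius $H+h^2/(2H)$. With $\Delta=y(x^j)-y(\alpha)$, point $j$ lies in this disk exactly when
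$$(j-c)^2-h^2+2H\Delta+\Delta^2\le h^4/(4H^2).\tag{7}$$
The right side lies in $[0,1/4]$. There are three cases.

1. *$\alpha$ is a prefix of $x^j$.* By (6), $0\le2H\Delta+\Delta^2\le1/4$. The term $(j-c)^2-h^2$ is at most $-1/4$ for $j\in[a,b]$, and at least $3/4$ otherwise. So (7) holds exactly when $j\in[a,b]$. In that case serving $j$ from this disk costs at most $1/m$, since the radius is at most $2H\le2H(x^j)$.
2. *$\alpha$ precedes $x^j$ and is not a prefix of it.* By (6), the left side of (7) is at least $2\Lambda-m^2$. The point is not covered.
3. *$\alpha$ follows $x^j$.* The distance to the center is at least $H-1\ge\Lambda^2H(x^j)/2$. Serving $j$ from this disk would cost at least $\Lambda^2/(4m)>n$.

A solution of cost at most $n$ must therefore correspond to a cover. Conversely, every cover gives a solution whose cost exceeds its size by at most $1$. The minimum service cost lies in $[OPT,OPT+1]$, and Lemma 5 applies once more.

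**Theorem 9** *The minimum service cost disk cover problem in the plane, with arbitrary radii and demands given in binary, is nearly logarithmically hard.*

## 4 The algorithms

This section concerns unweighted domination. Scale the network so that the smallest range is $1$. The *class* of a node $v$ is $\lfloor\log r(v)\rfloor$. There are at most $J=1+\lfloor\log\rho\rfloor$ classes.

### 4.1 The polynomial time algorithm

For a node $p$ of class $\ell$, define
$$\begin{aligned}N_>(p)&=\{v\text{ of class greater than }\ell:\ d(p,v)\le r(p)\},\\ N_=(p)&=\{v\text{ of class }\ell:\ d(p,v)\le2^\ell\}.\end{aligned}$$
Every member of either set dominates $p$.

Some set of at most $37\cdot OPT$ nodes meets $N_>(p)\cup N_=(p)$ for every $p$. To see this, take a node $v$ of an optimal solution, and let $\ell$ be its class. It belongs to $N_>(p)$ for every neighbor $p$ of smaller class. The other nodes that it dominates lie in a square of side $2^{\ell+2}$. Divide this square into $36$ squares of diameter less than $2^\ell$. In each small square, choose one of these nodes of highest class. The chosen node belongs to $N_>(p)\cup N_=(p)$ for each such node $p$ in its square.

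The algorithm first solves the linear program
$$\text{minimize }\mu(V)=\sum_v\mu_v\quad\text{subject to}\quad\mu\ge0,\quad \mu\bigl(N_>(p)\cup N_=(p)\bigr)\ge2\ \text{ for all }p.$$
Its value $W$ satisfies $2\le W\le74\cdot OPT$. For each $p$, choose one of the two sets that has mass at least $1$, and call it the *target* of $p$. It suffices to hit every target. Each target is the intersection of a disk with one of at most $2J$ fixed subsets $V'\subseteq V$. By slightly enlarging the disks and perturbing the points, without changing the targets, we may take the disks to be open and the points to be in general position.

Put $\lambda=12(1+\ln J)$. Select each node $v$ independently with probability $1-e^{-\lambda\mu_v}$. At most $\lambda W$ nodes are selected in expectation. The missed targets are then repaired separately for each $V'$.

Fix an auxiliary point $o$ outside all the disks. Fix three more auxiliary points, in general position with the rest, whose triangle contains $V\cup\{o\}$ in its interior. Choose them farther than $o$ from every disk center. Form the Delaunay triangulation of the four auxiliary points and the selected nodes of $V'$.

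Suppose that a target $D\cap V'$ is missed. The center $z$ of $D$ lies in a bounded Voronoi cell, say that of $q$. Then $D$ is contained in
$$\{y:\ |y|^2-|q|^2<2z\cdot(y-q)\},$$
the open disk with center $z$ through $q$. This inequality is linear in $z$, and $z$ is a convex combination of at most three vertices of the cell. So $D$ lies in the union of three open Delaunay disks. One of them contains mass at least $1/3$ of the target.

We use the $\epsilon$-net theorem of Haussler and Welzl (1987). For a weighted planar point set and $0<\eta\le1$, random sampling finds $\mathcal O(\eta^{-1}\log(2/\eta))$ of the points that hit every disk containing at least an $\eta$ fraction of the weight. For each Delaunay disk $\Delta$ whose mass $a=\mu(\Delta\cap V')$ is at least $1/3$, add such a net for $\Delta\cap V'$ with $\eta=1/(3a)$. It has $\mathcal O(a^2)$ nodes. All targets associated with $V'$ are now hit.

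To bound the cost, consider a triple of points, taken from $V'$ and the auxiliary points, whose open circumdisk contains no auxiliary point and has mass $a$ in $V'$. The triple is a Delaunay triangle with probability
$$P_\lambda=e^{-\lambda a}\prod_v(1-e^{-\lambda\mu_v}),$$
where $v$ ranges over its nonauxiliary vertices. Since $1-e^{-y}\le2(1-e^{-y/2})$, we have $P_\lambda\le8e^{-\lambda a/2}P_{\lambda/2}$. The sum of $P_{\lambda/2}$ over all triples is the expected number of triangles when sampling with parameter $\lambda/2$. By planarity it is $\mathcal O(\lambda W)$. For $a\ge1/3$, the function $a^2e^{-\lambda a/2}$ is decreasing, so it is at most $e^{-\lambda/6}\le J^{-2}$.

The expected repair cost for $V'$ is thus $\mathcal O(\lambda W/J^2)$. Summing over the sets $V'$, the dominating set has expected size $\mathcal O(\lambda W)$.

Finally, suppose that the network is connected. If a dominating set induces several components, two of them can be joined by adding at most two nodes. So the set can be made connected while at most tripling its size. The connected optimum is at least $OPT$, which completes the proof of the following theorem.

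**Theorem 10** *In planar networks with bidirectional links, unweighted minimum dominating set and minimum connected dominating set have randomized polynomial time algorithms with expected approximation ratio $\mathcal O(\log\log\rho)$.*

### 4.2 The approximation scheme

Let $0<\epsilon\le1$ and $b=\lceil C(1/\epsilon^2+J/\epsilon)\rceil$, where $C\ge40$ is a sufficiently large absolute constant. Start with the dominating set $V$. Whenever at most $b$ of its nodes can be replaced by fewer nodes while preserving domination, make the replacement. This takes $n^{\mathcal O(b)}$ time.

For the analysis, we may assume that the positions are distinct. Indeed, multiplying all ranges by a factor slightly above one and then perturbing the nodes preserves both the graph and $\rho$.

Divide the nodes of class $\ell$ according to a square grid of side $2^{\ell-1}$, and call each nonempty part a *group*. Every group is a clique. A group *touches* a set $Z$ if some member of the group is dominated by a node of $Z$.

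**Lemma 11** *Every set of $z\ge40$ nodes can be split into two parts, each of size at least $z/20$, so that only $\mathcal O(\sqrt z+J)$ groups touch both parts.*

*Proof* Take a smallest closed axis-parallel square containing at least $z/20$ of these nodes. Let $s>0$ be its side. Let $Q$ be the concentric square whose side is uniform in $[s,2s]$, and split the set into the nodes inside and outside $Q$. Nine squares of side less than $s$ cover $Q$. Hence $Q$ contains between $z/20$ and $9z/20$ of the nodes.

Suppose that a group of class $\ell$ touches both parts. The two witnessing nodes are each within $2^{\ell+1}$ of its grid cell. They are within $5\cdot2^\ell$ of each other, and hence of the boundary of $Q$.

This gives two bounds on the number of such groups. First, their cells lie within $7\cdot2^\ell$ of the boundary, so there are $\mathcal O(1+s/2^\ell)$ of them. Second, a node is touched by $\mathcal O(1)$ groups of class $\ell$, and it lies within $5\cdot2^\ell$ of the boundary with probability $\mathcal O(2^\ell/s)$. So their expected number is $\mathcal O(z2^\ell/s)$.

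Use the second bound when $2^\ell\le s/\sqrt z$ and the first otherwise. The two geometric series give an expected total of $\mathcal O(\sqrt z+J)$. □

Let $S$ be the output of the algorithm and $S^*$ an optimal solution. Split $Z=S\cup S^*$ recursively by Lemma 11 until all pieces $Z_1,Z_2,\dots$ have at most $b$ nodes. There are $\mathcal O(|Z|/b)$ splits. For any $y$, the split sets with sizes in $(y,20y/19]$ are pairwise disjoint, so the square roots of their sizes sum to $\mathcal O(|Z|/\sqrt y)$. Over all splits, these square roots therefore sum to $\mathcal O(|Z|/\sqrt b)$.

Let $F_i$ contain one node from each group that touches both $Z_i$ and another piece. A group touching $h\ge2$ pieces touches both parts of exactly $h-1\ge h/2$ splits. Therefore, for large enough $C$,
$$\sum_i|F_i|=\mathcal O\Bigl(\frac{|Z|}{\sqrt b}+\frac{J|Z|}{b}\Bigr)\le\frac\epsilon3\bigl(|S|+|S^*|\bigr).$$

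The set $(S\setminus Z_i)\cup(S^*\cap Z_i)\cup F_i$ is dominating. Indeed, suppose that a node is dominated by neither $S\setminus Z_i$ nor $S^*\cap Z_i$. It is then dominated both by $S\cap Z_i$ and by $S^*\setminus Z_i$, so its group has a member in $F_i$.

Since the algorithm found no replacement, $|S\cap Z_i|\le|S^*\cap Z_i|+|F_i|$. Summing gives $|S|\le|S^*|+\frac\epsilon3(|S|+|S^*|)$, and hence $|S|\le(1+\epsilon)|S^*|$.

**Theorem 12** *For every $0<\epsilon\le1$, unweighted minimum dominating set in planar networks with bidirectional links can be approximated within $1+\epsilon$ in $n^{\mathcal O(1/\epsilon^2+(\log\rho)/\epsilon)}$ time. In particular, it has a quasi polynomial time approximation scheme when $\rho\le2^{\mathrm{polylog}(n)}$.*

## 5 Conclusion

The algorithms known for congruent disks do not survive the combination of unequal ranges and bidirectional links. Unless NP has quasi polynomial time algorithms, an arbitrarily small variation of the ranges makes forwarding set and weighted domination almost as hard to approximate as general set cover. Unweighted domination deteriorates much more slowly. It has ratio $\mathcal O(\log\log\rho)$, and under the same assumption the exponent of $\log\log\rho$ cannot be reduced.

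Two questions remain. The first is whether the lower bound $(\log n)^{1-\epsilon}$ can be raised to $\Omega(\log n)$, preferably assuming only $P\ne NP$. The second is whether unweighted domination has a polynomial time constant factor approximation when $\rho$ is polynomial in $n$.
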